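\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}

\begin{document}

\title{Bad Communities with Maximum Modularity:\\ Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kehagias and Pitsoulis constructed path-like graphs in which an arbitrarily inaccurate clustering has higher modularity than the natural one. We determine how strong the natural communities can be when the modularity \emph{maximizer} itself is arbitrarily inaccurate. Suppose that every community has internal expansion at least $h$ and that every node sends at most a fraction $\mu$ of its edges out of its community. For $K$ equal communities the threshold is $(1-\mu)h=1/K+\mu$. Below it we construct regular graphs of bounded degree whose unique maximizer has $\Theta(\sqrt n)$ clusters and Jaccard similarity $\Theta(n^{-1/2})$ to the natural clustering, the smallest possible order. Above it the similarity cannot tend to zero. For communities each holding at most a fraction $\alpha\le 1/2$ of the total degree the threshold is $(1-\mu)h=\alpha+2\mu$. Above it no maximizer splits a community, and below it the unique maximizer can overestimate the number of communities by any factor. Both results extend to every resolution parameter $\gamma\ge1$.
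\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns the \emph{overestimation} of the number of communities by Newman's modularity $Q_N$ \cite{NG}. Kehagias and Pitsoulis \cite[Theorems 4.3 and 4.6]{KP} proved that for every $K$ and every $\varepsilon\in(0,\frac1{2K})$ there is a graph with a natural clustering $\bV$ of size $2K$ and another clustering $\bU$ such that
\begin{equation}\label{eqKP}
Q_N(\bV)<1-\frac1{2K}<1-\varepsilon<Q_N(\bU),\qquad S(\bV,\bU)<\varepsilon,
\end{equation}
where $S$ is the Jaccard similarity. They do not identify the maximizer. Their large communities are paths or squares of paths, each of which can be cut in half by deleting at most three edges. Later, Louf, McDiarmid and Skerman \cite{LMS} found exactly when a maximizer splits a \emph{connected component}. Their criterion does not apply to communities which are joined to each other, and it does not give the number of pieces.

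We allow arbitrary edges between communities, subject to a bound at each node, and we find the exact range in which the effect of \cite{KP} occurs. In Section \ref{sec2} we define a natural clustering by two numbers: the internal expansion $h$ of the communities and the largest fraction $\mu$ of a node's edges that may leave its community. We write $\theta=(1-\mu)h$, and we include a resolution parameter $\gamma\geq 1$, with $\gamma=1$ giving $Q_N$.

In Section \ref{sec3} we prove that sufficiently strong communities survive modularity maximization. In Section \ref{sec4} we construct matching examples. Together these give the following results, for all $h\in(0,1)$ and $\mu\in(0,\frac12)$.

\begin{enumerate}
\item \emph{Regular graphs with $K\ge 2$ equal communities} (Theorems \ref{thmEqual}, \ref{thmRate} and \ref{thmFirst}).
\begin{enumerate}
\item If $\theta<\gamma/K+\mu$, there are connected graphs of a fixed degree, with $n\to\infty$ nodes, whose unique maximizer has $\Theta(\sqrt n)$ clusters. Each cluster takes the same number of nodes from every community.
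\item The Jaccard similarity of this maximizer to the natural clustering is $\Theta(n^{-1/2})$, and no smaller order is possible at fixed degree. All near-maximizers have similarity tending to zero as well.
\item If $\theta>\gamma/K+\mu$, the similarity stays bounded away from zero as $n\to\infty$. If also $\mu<\gamma/K$, the natural clustering is the unique maximizer.
\end{enumerate}
\item \emph{Communities with at most a fraction $\alpha\le\frac12$ of the total degree} (Theorems \ref{thmSplit} and \ref{thmSecond}). A graph in which every maximizer overestimates the number of communities exists if and only if $\theta<\gamma\alpha+2\mu$. In that case, for all large $K$ and all $J\ge K$, some graph with $K$ communities has a unique maximizer with exactly $J$ clusters.
\item \emph{Cliques} (Theorem \ref{thmThird}). If the communities are cliques, each with at most half of the total degree, then a maximizer of $Q_N$ can split one of them if and only if $\mu>1/6$.
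\end{enumerate}

The inequalities (\ref{eqKP}) follow from the case of small $h$ in the first result, now with expanders as communities and with $\bU$ the unique maximizer. Section \ref{sec5} compares these theorems with earlier work.

\section{Preliminaries}\label{sec2}

\begin{enumerate}
\item Graphs $G=(V,E)$ are finite and simple and have no isolated nodes. We write $n=|V|$, $m=|E|$, and $A$ for the adjacency matrix. For $X,Y\subseteq V$ let $e(X,Y)=\sum_{u\in X,v\in Y}A_{uv}$, so that $e(X,X)$ counts each edge inside $X$ twice. Let $\deg(X)=e(X,V)$. The \emph{weight} of $X$ is $p(X)=\deg(X)/2m$. We write $[M]=\{1,\dots,M\}$ and $x_+=\max(x,0)$.

\item A \emph{clustering} $\bU=\{U_1,\dots,U_J\}$ is a partition of $V$, and $J$ is its \emph{size}. Its modularity with resolution $\gamma$ \cite{NG,RB} is
\[
Q_\gamma(\bU)=Q_f(\bU)-\gamma Q_0(\bU),\qquad
Q_f(\bU)=\sum_j\frac{e(U_j,U_j)}{2m},\quad Q_0(\bU)=\sum_jp(U_j)^2 .
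\]
Throughout, $\gamma\ge1$ is fixed, and $Q_N=Q_1$. A \emph{maximizer} is a clustering with the largest value of $Q_\gamma$. A clustering \emph{splits} a set if the set meets more than one cluster.

\item Let $h>0$ and $0\le\mu<1$. A nonempty set $C\subseteq V$ is an \emph{$(h,\mu)$-community} if
\begin{align}
e(\{v\},V\setminus C)&\le\mu\deg(v)&&\text{for all }v\in C,\label{eqMix}\\
e(X,C\setminus X)&\ge h\,\frac{e(X,C)\,e(C\setminus X,C)}{e(C,C)}&&\text{for all }X\subseteq C.\label{eqExp}
\end{align}
A clustering is \emph{$(h,\mu)$-natural} if all its clusters are $(h,\mu)$-communities. We always write $\theta=(1-\mu)h$.

For $\mu<\frac12$, condition (\ref{eqMix}) makes $C$ a strong community in the sense of \cite{Rad}. Condition (\ref{eqExp}) says that the induced graph on $C$ has \emph{expansion-by-products} at least $h$, in the terminology of \cite{LMS}. It implies that this graph is connected. A clique of $s\ge2$ nodes satisfies it with $h=s/(s-1)$.

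\item The \emph{Jaccard similarity} $S(\bV,\bU)$ is the number of node pairs which share a cluster in both clusterings, divided by the number which share a cluster in at least one. As in \cite{KP}, it is at most the number of such pairs for $\bU$ divided by the number for $\bV$. Thus, if $G$ is regular and all clusters of $\bV$ have at least two nodes,
\begin{equation}\label{eqJac}
S(\bV,\bU)\le 2Q_0(\bU)/Q_0(\bV).
\end{equation}

\item We use one consequence of Friedman's theorem \cite{Fr}. For every $t\ge3$ and all sufficiently large even $L$, there is a simple $t$-regular graph on $L$ nodes whose adjacency matrix has norm at most $3\sqrt t$ on the vectors with sum zero. We call such a graph a \emph{$t$-expander}.

\item We use the Chernoff bound in the following form. If $Y$ is a sum of independent random variables with values in $[0,b]$ and $\mathbb EY\le y_0\le y$, then $\Pr(Y\ge y)\le(\mathrm e\,y_0/y)^{y/b}$.
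\end{enumerate}

\section{When Modularity Respects Communities}\label{sec3}

\subsection{The Cost of Splitting a Community}

Splitting a community loses internal edges, lowers $Q_0$, and may capture edges which leave the community. We begin with the first effect. For $\mu=0$ the next lemma is a computation from \cite{LMS}.

\begin{lemma}\label{lemCut}
Let $C$ be an $(h,\mu)$-community, let $\bU$ be a clustering, and put $z_j=\deg(C\cap U_j)/\deg(C)$. The number of edges inside $C$ which join different clusters of $\bU$ is at least $m\,\theta\,p(C)\sum_jz_j(1-z_j)$.
\end{lemma}

\begin{proof}
By (\ref{eqMix}), $e(X,C)\ge(1-\mu)\deg(X)$ for all $X\subseteq C$. The function $ab/(a+b)$ is nondecreasing in each variable, so (\ref{eqExp}) gives
\[
e(X,C\setminus X)\ge\theta\,\frac{\deg(X)\deg(C\setminus X)}{\deg(C)}.
\]
Sum this over $X=C\cap U_j$ and divide by two.
\end{proof}

\begin{theorem}\label{thmSplit}
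In any graph, no maximizer splits an $(h,\mu)$-community $C$ with
\[
\theta>\gamma\,p(C)+2\mu .
\]
Moreover, let $\bV$ be an $(h,\mu)$-natural clustering of size $K$ with all weights at most $\alpha$. If $\theta>\gamma\alpha+2\mu$, every maximizer has size at most $K$. If $\theta=\gamma\alpha+2\mu$, some maximizer has size at most $K$.
\end{theorem}

\begin{proof}
Let $\bU$ be a clustering, define $z_j$ as above, and put $p=p(C)$ and $\zeta=\sum_jz_j(1-z_j)$. Choose an index $j$ with probability $z_j$ and move all of $C$ into $U_j$. Call the result $\bU'$.

By Lemma \ref{lemCut}, the edges inside $C$ increase $Q_f$ by at least $\theta p\zeta$. The only edges which can be lost join $C\cap U_j$ to $U_j\setminus C$ for some $j$. For each $j$ there are at most $2m\mu pz_j$ of them, and they are lost with probability $1-z_j$. Their expected cost is therefore at most $2\mu p\zeta$. The new weight of the $j$-th cluster has mean $p(U_j)$ and variance $p^2z_j(1-z_j)$, so $\mathbb EQ_0(\bU')=Q_0(\bU)+p^2\zeta$. Hence
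\[
\mathbb EQ_\gamma(\bU')-Q_\gamma(\bU)\ge p\zeta\,(\theta-\gamma p-2\mu).
\]
If $\bU$ splits $C$ then $\zeta>0$, which proves the first claim. A clustering which splits no cluster of $\bV$ has size at most $K$, which proves the second. In the case of equality, if $\bU$ is a maximizer then so is some outcome $\bU'$. We apply this to the clusters of $\bV$ in turn; moving one of them does not split another.
\end{proof}

\subsection{Communities of Equal Weight}

When the weights are equal, the relevant coefficient of $\mu$ drops from two to one. Let $\bV=\{V_1,\dots,V_K\}$ be $(h,\mu)$-natural with all weights $1/K$. For any clustering $\bU$ define
\[
x_{kj}=\frac{\deg(V_k\cap U_j)}{\deg(V_k)},\quad y_{kj}=\sum_{l\ne k}x_{lj},\quad
s=\frac1K\sum_{k,j}x_{kj}^2,\quad t=\frac1K\sum_{k,j}x_{kj}y_{kj}.
\]
Here $1-s$ measures splitting and $t$ measures merging. Both are nonnegative, and both vanish only for $\bU=\bV$. We have $Q_0(\bU)=(s+t)/K$. If $G$ is regular, counting ordered pairs of nodes gives
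\begin{equation}\label{eqS}
S(\bV,\bU)=\frac{s-K/n}{1+t-K/n}\ \ge\ \frac{s-K/n}{1+t}.
\end{equation}

\begin{theorem}\label{thmEqual}
Let $\bV$ be $(h,\mu)$-natural with $K$ clusters of equal weight. Put $g=\gamma/K$ and suppose that $\theta>g+\mu$.
\begin{enumerate}
\item If $\mu<g$, then $\bV$ is the unique maximizer.
\item If $G$ is regular, then every $\bU$ with $Q_\gamma(\bU)\ge Q_\gamma(\bV)$ satisfies
\[
S(\bV,\bU)\ge\frac{\theta-g-\mu}{\theta-g}\cdot\frac{g}{g+\mu}-\frac Kn .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\chi$ be the fraction of the edges of $G$ which join different clusters of $\bV$ but lie inside a cluster of $\bU$. By Lemma \ref{lemCut},
\begin{equation}\label{eqComp}
Q_\gamma(\bU)-Q_\gamma(\bV)\le\chi-\theta(1-s)-g(s+t-1)=\chi-(\theta-g)(1-s)-gt .
\end{equation}
Applying (\ref{eqMix}) at either end of the edges, we get
\[
\frac{e(V_k\cap U_j,\,U_j\setminus V_k)}{2m}\le\frac\mu K\min(x_{kj},y_{kj}).
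\]
For $x\in[0,1]$ and $y\ge0$ we have $\min(x,y)\le(1-x)x+xy$, since the right side is a convex combination of $x$ and $y$. Summing over $k$ and $j$ gives $\chi\le\mu(1-s+t)$. Thus the right side of (\ref{eqComp}) is at most $-(\theta-g-\mu)(1-s)-(g-\mu)t$, which proves the first claim.

We also have $\chi\le\mu$. If the left side of (\ref{eqComp}) is nonnegative, it follows that $1-s\le\mu/(\theta-g)$ and $t\le\mu/g$. Now (\ref{eqS}) gives the second claim.
\end{proof}

The next theorem holds on both sides of the threshold and limits how bad an example can be.

\begin{theorem}\label{thmRate}
Let $G$ be $d$-regular and let $\bV$ be $(h,\mu)$-natural with $K$ equal clusters, where $h\le1$. Every clustering $\bU$ satisfies
\[
Q_\gamma(\bU)\le1-\theta+K\bigl(S(\bV,\bU)+1/n\bigr),
\]
and every maximizer $\bU$ satisfies
\[
S(\bV,\bU)\ge\frac{\theta}{4K\sqrt{\gamma dn}}-\frac1n .
\]
\end{theorem}

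\begin{proof}
Since $t\le K-1$, (\ref{eqS}) gives $S(\bV,\bU)\ge s/K-1/n$. Lemma \ref{lemCut} gives $Q_\gamma(\bU)\le1-\theta(1-s)\le1-\theta+s$, and the first claim follows.

For the second it suffices to show that $s\ge\theta/(4\sqrt{\gamma dn})$. We may assume $s<\frac12$. Then at least $\theta m/2$ edges join different clusters of $\bU$. If an edge joins $U_i$ and $U_j$, merging these clusters does not increase $Q_\gamma$, so $1/m\le2\gamma|U_i||U_j|/n^2$. Hence one of the two has at least $\sqrt{n/(\gamma d)}$ nodes; call such clusters large. The large clusters meet at least $\theta m/2$ edges, so they contain at least $\theta n/4$ nodes. Therefore $Q_0(\bU)\ge\theta/(4\sqrt{\gamma dn})$. Finally, $s\ge Q_0(\bU)$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{Bad Clusterings with Maximum Modularity}\label{sec4}

We now show that the thresholds of Section \ref{sec3} are exact. The first two examples are assembled from disjoint \emph{cells} of $L$ nodes each, with $L$ even and large. A \emph{link of degree $t$} from a cell to itself is a $t$-expander on that cell. A link of degree $t$ between two different cells is a bipartite graph whose biadjacency matrix is the adjacency matrix of a $t$-expander. A link of degree zero has no edges.

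\begin{lemma}\label{lemLink}
Let $0<\delta<1$. Suppose that each pair of cells $c,c'$, possibly equal, has one link of degree $t_{cc'}=t_{c'c}$, which is zero or at least $9/\delta^2$. If a set $U$ contains a fraction $x_c$ of cell $c$, then in the graph formed by the links
\[
\frac{e(U,U)}L\le\sum_{c,c'}t_{cc'}x_cx_{c'}+\delta\sum_c\Bigl(\sum_{c'}t_{cc'}\Bigr)x_c(1-x_c).
\]
\end{lemma}

\begin{proof}
On cell $c$ write the indicator of $U$ as $x_c+g_c$. Then $g_c$ has sum zero and $\|g_c\|^2=Lx_c(1-x_c)$. Since links are regular, the ordered pair $(c,c')$ contributes $Lt_{cc'}x_cx_{c'}+\langle g_c,A_{cc'}g_{c'}\rangle$, where $A_{cc'}$ is the corresponding block of $A$. The last term is at most $\delta t_{cc'}(\|g_c\|^2+\|g_{c'}\|^2)/2$.
\end{proof}

\subsection{First Example: Equal Communities and Bounded Degree}

We will arrange cells in $K$ rows and $M$ columns. The rows will be the natural communities and the columns will form the maximizer. Within a row we need a graph which joins all pairs of cells evenly, although its degree does not grow with $M$. An eigenvalue estimate leaves an error proportional to the size of a cluster, which is too large to identify the maximizer. The error in the next lemma vanishes on a single cell. The graph is a zig-zag product in the sense of Reingold, Vadhan and Wigderson \cite{RVW}, with an independent random labelling in each cell.

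\begin{lemma}\label{lemZig}
For every $\delta\in(0,1)$ there is $D_0$ with the following property. For every $D\ge D_0$ and all sufficiently large odd $M$, there is a simple $D^2$-regular graph $\Gamma$ on $M$ cells of $L=M-1$ nodes, with no edge inside a cell, such that every set $U$ satisfies
\begin{equation}\label{eqZig}
\frac{e_\Gamma(U,U)}{D^2}\le(1+\delta)\sum_{i\ne j}x_ix_j+\delta L\sum_ix_i(1-x_i).
\end{equation}
Here $x_i$ is the fraction of cell $i$ contained in $U$, and the first sum is over ordered pairs.
\end{lemma}

\begin{proof}
Put $\tau=\delta/8$, $\kappa=10^{-6}\tau^8$ and $\lambda=3/\sqrt D$. Choose $D_0$ so that $\lambda\le\tau\kappa$; then also $\tau D\ge4$. Assume $M\ge2/\kappa$.

\emph{Step 1: the graph.} Cell $i$ consists of the pairs $(i,a)$ with $a\in[M]\setminus\{i\}$. Let $Z_i$ be a copy of a fixed $D$-expander on $[M]\setminus\{i\}$, labelled uniformly at random, independently for each $i$. For $i\ne j$, join $(i,a)$ to $(j,b)$ when $a$ is adjacent to $j$ in $Z_i$ and $b$ is adjacent to $i$ in $Z_j$. This graph is simple and $D^2$-regular. Its adjacency matrix is $D^2ZRZ$, where $Z$ averages over $Z_i$-neighbors within each cell $i$, and $R$ is the permutation matrix which exchanges $(i,a)$ and $(a,i)$.

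\emph{Step 2: the choice of labellings.} For $I\subseteq[M]$, let $u_I(i,a)$ be the fraction of the $Z_i$-neighbors of $a$ which lie in $I$. We claim that with positive probability
\begin{equation}\label{eqExcess}
\sum_{i,a}\bigl(u_I(i,a)-\tau\bigr)_+\le\tau r(r-1)\qquad\text{for all $I$ with }r=|I|<\kappa M .
\end{equation}
For $r\le4$ the left side is zero, because $u_I\le r/D\le\tau$. Fix $I$ with $4<r<\kappa M$ and let $Y_i=\sum_a(u_I(i,a)-\tau)_+$. These variables are independent.

The mean $\bar u_i$ of $u_I$ on cell $i$ is at most $r/L\le\tau/2$. The expander property gives $\sum_a(u_I(i,a)-\bar u_i)^2\le\lambda^2r$. Since $(u-\tau)_+\le2(u-\bar u_i)^2/\tau$ for all $u$, we always have
\[
0\le Y_i\le2\lambda^2r/\tau\le\tau r/4 .
\]
The neighbors of $a$ in $Z_i$ form a uniformly random $D$-subset of $[M]\setminus\{i,a\}$. Hence $N=Du_I(i,a)$ satisfies $\mathbb E[N(N-1)(N-2)]\le(2Dr/M)^3$. If $N>\tau D\ge4$, then $N(N-1)(N-2)\ge(\tau D)^3/4$. By Markov's inequality $\Pr(u_I(i,a)>\tau)\le32r^3/(\tau M)^3$, and so
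\[
\mathbb E\sum_iY_i\le\frac{32r^3}{\tau^3M}.
\]
We apply the Chernoff bound with $b=\tau r/4$ and $y=\tau r^2/2\le\tau r(r-1)$. It shows that (\ref{eqExcess}) fails for $I$ with probability at most $(175r/(\tau^4M))^{2r}$. There are at most $(\mathrm eM/r)^r$ sets of size $r$, so the total failure probability is at most
\[
\sum_{r>4}\bigl(175^2\,\mathrm e\,\kappa/\tau^8\bigr)^r\le\sum_{r>4}10^{-r}<1 .
\]
Fix labellings for which (\ref{eqExcess}) holds.

\emph{Step 3: the estimate.} Write the indicator of $U$ as $f+g$, where $f$ equals $x_i$ on cell $i$. Then $Zf=f$, $\|Zg\|\le\lambda\|g\|$, and
\[
\sum_{i,a}g(i,a)_+=\|g\|^2=L\sum_ix_i(1-x_i).
\]
Let $I=\{i:x_i>\frac12\}$ and $r=|I|$, and let $\varphi$ be the indicator of the union of the cells in $I$. Then $ZR\varphi=u_I$ and $\|f-\varphi\|\le\|g\|$. We claim that
\begin{equation}\label{eqCross}
\langle g,u_I\rangle\le\tau\|g\|^2+\tau r(r-1).
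\end{equation}
If $r<\kappa M$, this follows from (\ref{eqExcess}) and the pointwise bound $gu_I\le\tau g_++(u_I-\tau)_+$. If $r\ge\kappa M\ge2$, then $rL\le2r(r-1)/\kappa$, and it follows from
\[
\langle g,u_I\rangle=\langle Zg,R\varphi\rangle\le\lambda\|g\|\sqrt{rL}\le\frac\lambda2\|g\|^2+\frac\lambda\kappa\,r(r-1).
\]
Using (\ref{eqCross}) we obtain
\begin{align*}
\frac{e_\Gamma(U,U)}{D^2}
&=\langle f,Rf\rangle+\langle Zg,RZg\rangle+2\langle Zg,R(f-\varphi)\rangle+2\langle g,u_I\rangle\\
&\le\sum_{i\ne j}x_ix_j+(\lambda^2+2\lambda+2\tau)\|g\|^2+2\tau r(r-1).
\end{align*}
Since $\lambda\le\tau$ and $r(r-1)\le4\sum_{i\ne j}x_ix_j$, this gives (\ref{eqZig}).
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thmFirst}
Let $K\ge2$, $\gamma\ge1$, $h\in(0,1)$ and $\mu\in(0,\frac12)$ satisfy
\[
\theta=(1-\mu)h<\frac\gamma K+\mu ,
\]
and let $\varepsilon>0$. There are constants $d$ and $B$ such that, for all sufficiently large odd $M$, some connected $d$-regular graph on $n=KM(M-1)$ nodes has an $(h,\mu)$-natural clustering $\bV$ into $K$ equal clusters and the following properties.
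\begin{enumerate}
\item The maximizer $\bU^*$ is unique. It has $M$ clusters, each containing exactly $M-1$ nodes of every cluster of $\bV$.
\item $Q_\gamma(\bV)<1-\gamma/K$ and $Q_\gamma(\bU^*)>1-\theta-\varepsilon$.
\item For every $\eta\ge0$, every clustering $\bU$ with $Q_\gamma(\bU)\ge Q_\gamma(\bU^*)-\eta$ has at least $(1/M+B\eta)^{-1}$ clusters and satisfies
\[
S(\bV,\bU)\le2K\left(1/M+B\eta\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the graph.} Choose a rational $\mu_0\in(0,\mu]$ close to $\mu$, and a rational $\rho$, such that
\[
(1-\mu_0)h<\rho<\min\{1-\mu_0,\ \gamma/K+\mu_0,\ \theta+\varepsilon\}.
\]
Put $\sigma=1-\mu_0-\rho>0$. Since $\rho<1\le\gamma$, we can choose $\nu$ with
\begin{equation}\label{eqNu}
(\rho-\gamma/K)_+<\nu<\min\{\mu_0,\ \gamma(K-1)/K\}.
\end{equation}
Then choose $\delta>0$ so small that
\begin{equation}\label{eqDelta}
\delta<\sigma,\qquad(1+\delta)\rho-\nu<\gamma/K,\qquad(1-4\delta)\rho\ge(1-\mu_0)h .
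\end{equation}
Finally choose $D\ge D_0$ so that $d=D^2/\rho$, $\sigma d$ and $\mu_0d/(K-1)$ are integers not less than $9/\delta^2$. None of these choices depends on $M$.

Take cells $(k,i)$, for $k\in[K]$ and $i\in[M]$, of $L=M-1$ nodes each. Insert the following edges:
\begin{itemize}
\item a link of degree $\sigma d$ from each cell to itself;
\item a link of degree $\mu_0d/(K-1)$ between $(k,i)$ and $(l,i)$ whenever $k\ne l$;
\item for each $k$, a copy of $\Gamma$ on the cells $(k,1),\dots,(k,M)$.
\end{itemize}
The result is a simple $d$-regular graph. Let $V_k$ be the union of the cells in row $k$, and let $U_i^*$ be the union of the cells in column $i$. Then
\[
Q_\gamma(\bV)=1-\mu_0-\gamma/K,\qquad Q_\gamma(\bU^*)=1-\rho-\gamma/M,
\]
which gives the inequalities of property 2 for large $M$.

\emph{Step 2: $\bV$ is natural.} Every node sends a fraction $\mu_0$ of its edges out of its row, so (\ref{eqMix}) holds. By symmetry it suffices to check (\ref{eqExp}) for sets $U\subseteq V_k$ with $|U|=\xi ML$ and $\xi\le\frac12$. For large $M$ we have $(1+\delta)M/L\le1+2\delta$, so (\ref{eqZig}) gives
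\[
e_\Gamma(U,U)\le\rho d|U|\bigl((1+2\delta)\xi+\delta\bigr)\le\rho d|U|(\xi+2\delta).
\]
Counting only edges of $\Gamma$, we get
\[
e(U,V_k\setminus U)\ge\rho d|U|(1-\xi-2\delta)\ge(1-4\delta)\rho d|U|(1-\xi)\ge h(1-\mu_0)d|U|(1-\xi).
\]
This is (\ref{eqExp}). In particular the rows are connected, and hence so is the graph.

\emph{Step 3: the contribution of one cluster.} Let $U$ be any node set, containing a fraction $x_{ki}$ of cell $(k,i)$. Its contribution to modularity is $q(U)=e(U,U)/(dn)-\gamma|U|^2/n^2$. Define the nonnegative quantities
\begin{gather*}
X=\sum_{k,i}x_{ki},\qquad T=\sum_{k,i}x_{ki}(1-x_{ki}),\qquad W=\sum_i\sum_{k\ne l}x_{ki}(1-x_{li}),\\
\Lambda=\sum_k\sum_{i\ne j}x_{ki}x_{kj},\qquad\Lambda'=\sum_{k\ne l}\sum_{i\ne j}x_{ki}x_{lj}.
\end{gather*}
We have $\sum_{k,i}x_{ki}^2=X-T$ and $\sum_i\sum_{k\ne l}x_{ki}x_{li}=(K-1)X-W$. Consequently
\[
X^2=KX-T-W+\Lambda+\Lambda',
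\]
and Lemmas \ref{lemLink} and \ref{lemZig} give
\[
\frac{e(U,U)}{dL}\le(1-\rho)X-(\sigma-\delta)T-\frac{\mu_0W}{K-1}+\frac{(1+\delta)\rho\Lambda}L .
\]
Next, $x_{ki}x_{kj}\le x_{ki}x_{lj}+x_{kj}(1-x_{lj})$, because all the variables lie in $[0,1]$. Summing over $k\ne l$ and $i\ne j$ yields $(K-1)\Lambda\le\Lambda'+LW$, that is,
\[
0\le\nu\left(\frac{\Lambda'}{(K-1)L}+\frac W{K-1}-\frac\Lambda L\right).
\]
Since $KMq(U)=e(U,U)/(dL)-\gamma X^2/(KM)$, the last three displays give
\begin{align*}
KMq(U)\le{}&\Bigl(1-\rho-\frac\gamma M\Bigr)X-\Bigl(\sigma-\delta-\frac\gamma{KM}\Bigr)T-\Bigl(\frac{\mu_0-\nu}{K-1}-\frac\gamma{KM}\Bigr)W\\
&-\Bigl(\frac\gamma K-\frac ML\bigl((1+\delta)\rho-\nu\bigr)\Bigr)\frac\Lambda M-\Bigl(\frac\gamma K-\frac ML\cdot\frac\nu{K-1}\Bigr)\frac{\Lambda'}M .
\end{align*}
By (\ref{eqNu}) and (\ref{eqDelta}), the last four bracketed coefficients have positive limits as $M\to\infty$. So there is $c>0$, independent of $M$ and $U$, such that for large $M$
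\begin{equation}\label{eqOne}
q(U)\le\frac{|U|}nQ_\gamma(\bU^*)-\frac c{KM}\Bigl(T+W+\frac{\Lambda+\Lambda'}M\Bigr).
\end{equation}

\emph{Step 4: conclusion.} Sum (\ref{eqOne}) over the clusters of any clustering $\bU$. We find that $Q_\gamma(\bU)\le Q_\gamma(\bU^*)$, and that equality requires $T=W=\Lambda=0$ for every cluster. Now $T=0$ makes a cluster a union of cells, $W=0$ then makes it a union of columns, and $\Lambda=0$ makes it a single column. This proves property 1.

If $Q_\gamma(\bU)\ge Q_\gamma(\bU^*)-\eta$, the same sum gives $\sum_{U\in\bU}(\Lambda+\Lambda')\le KM^2\eta/c$. Since $X^2\le KX+\Lambda+\Lambda'$ and $\sum_{U\in\bU}X=KM$,
\[
Q_0(\bU)=\sum_{U\in\bU}\frac{X^2}{K^2M^2}\le\frac1M+\frac\eta{cK}.
\]
The size of $\bU$ is at least $1/Q_0(\bU)$ by the Cauchy--Schwarz inequality. Together with (\ref{eqJac}), this proves property 3 with $B=1/(cK)$.
\end{proof}

To recover (\ref{eqKP}), apply Theorem \ref{thmFirst} with $2K$ communities, $\gamma=1$, $h=\varepsilon/2$, any $\mu$, and $\varepsilon/2$ in place of $\varepsilon$. The theorem is optimal in three respects. Its threshold cannot be raised, by Theorem \ref{thmEqual}. The value $1-\theta$ cannot be raised, and the order $S(\bV,\bU^*)=O(n^{-1/2})$ cannot be lowered at fixed degree, by Theorem \ref{thmRate}.

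For $K\in\{2,3\}$ there is no intermediate regime. Indeed, $1-\mu\ge\theta>\gamma/K+\mu$ then forces $\mu<\gamma/K$, so above the threshold $\bV$ is the unique maximizer. For example, take Newman's modularity and two equal communities. If $\mu<1/4$ and $h$ is close enough to one, they are always recovered exactly. If $\mu>1/4$, then for every $h<1$ they can be replaced by $\Theta(\sqrt n)$ clusters, each divided evenly between them.

\subsection{Second Example: Unequal Communities}

If the weights may differ, many small communities can pull one large community apart while remaining intact themselves. This accounts for the term $2\mu$ in Theorem \ref{thmSplit}. We first reduce the construction to a finite problem.

A \emph{template} is a finite symmetric matrix $(w_{ab})$ of nonnegative rationals with total sum one and positive row sums $\pi_a$. Its indices are called \emph{blocks}. Put $\Delta_{ab}=w_{ab}-\gamma\pi_a\pi_b$. The \emph{score} of a partition of the blocks is the sum of $\Delta_{ab}$ over all ordered pairs in the same part, including those with $a=b$.

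\begin{lemma}\label{lemTemplate}
Consider a template and $\delta\in(0,1)$ with $\Delta_{aa}>\delta\pi_a$ for all $a$. There is a regular graph, with its nodes partitioned into blocks of weights $\pi_a$, such that:
\begin{enumerate}
\item each node of block $a$ has a fraction $w_{ab}/\pi_a$ of its neighbors in block $b$;
\item a set $U$ containing a fraction $x_a$ of each block $a$ satisfies
\begin{equation}\label{eqTemp}
\frac{e(U,U)}{2m}\le\sum_{a,b}w_{ab}x_ax_b+\delta\sum_a\pi_ax_a(1-x_a);
\end{equation}
\item the maximizers are exactly the clusterings given by the partitions of the blocks with the highest score.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $\ell\ge1$ such that all $\pi_a\ell$ are integers, and let block $a$ consist of $\pi_a\ell$ cells. Give each pair of cells from blocks $a$ and $b$, including a cell paired with itself, a link of degree $dw_{ab}/(\pi_a\pi_b\ell)$. Here $d$ is chosen so that all nonzero link degrees are integers not less than $9/\delta^2$. The graph is $d$-regular and the first claim holds. The second follows from Lemma \ref{lemLink} and the concavity of $x(1-x)$.

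If a clustering splits no block, its modularity equals its score. Let $\bU$ be arbitrary, and let $x_{aj}$ be the fraction of block $a$ in $U_j$. Put each whole block $a$ into cluster $j$ with probability $x_{aj}$, independently. The expected score is $\sum_{a\ne b}\Delta_{ab}\sum_jx_{aj}x_{bj}+\sum_a\Delta_{aa}$. By (\ref{eqTemp}), this exceeds $Q_\gamma(\bU)$ by at least
\[
\sum_a(\Delta_{aa}-\delta\pi_a)\Bigl(1-\sum_jx_{aj}^2\Bigr),
\]
which is positive if $\bU$ splits a block. This proves the third claim.
\end{proof}

\begin{theorem}\label{thmSecond}
Let $\gamma\ge1$, $h\in(0,1)$, $\mu\in(0,\frac12)$ and $\alpha\in(0,\frac12]$ satisfy
\[
(1-\mu)h<\gamma\alpha+2\mu .
\]
For all sufficiently large $K$ and every $J\ge K$, there is a connected regular graph with an $(h,\mu)$-natural clustering $\bV$ of size $K$, with all weights at most $\alpha$, whose maximizer $\bU^*$ is unique, has exactly $J$ clusters, and satisfies
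\[
S(\bV,\bU^*)\le\frac8{\alpha^2(K-1)}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the template.} Choose rationals $\alpha_0\in[\alpha/2,\alpha]$, $\mu_0\in(0,\mu]$ and $\rho$ with
\[
(1-\mu_0)h<\rho<\min\{1-\mu_0,\ \gamma\alpha_0+2\mu_0\}.
\]
Put $r=K-1$, $N=J-r\ge1$, and
\[
\sigma=1-\mu_0-\rho,\qquad p=\frac{\alpha_0}{r+1},\qquad q=\frac{1-\alpha_0}r,\qquad\mu_1=\frac{\mu_0\alpha_0}{1-\alpha_0}\le\mu_0 .
\]
The blocks are $C_1,\dots,C_r$ of weight $p$, $F_1,\dots,F_N$ of weight $p/N$, and $P_1,\dots,P_r$ of weight $q$. Up to symmetry, the nonzero entries are the following, for distinct $i,j\in[r]$ and $a\in[N]$:
\begin{align*}
w(C_i,C_i)&=\sigma p,&w(C_i,C_j)&=\frac{\rho p}r,&w(C_i,P_i)&=\mu_0p,\\
w(F_a,F_a)&=\frac{\sigma p}N,&w(F_a,C_i)&=\frac{\rho p}{rN},&w(F_a,P_i)&=\frac{\mu_0p}{rN},\\
w(P_i,P_i)&=(1-\mu_1)q.
\end{align*}
The row sums are the stated weights; for $P_i$ use $\mu_0p(1+1/r)=\mu_1q$. For large $r$, all diagonal entries of $\Delta$ are positive, whatever the value of $N$. Apply Lemma \ref{lemTemplate} with $\delta$ small enough that also
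\[
\rho-2\delta\ge(1-\mu_0)h,\qquad1-\mu_1-\delta\ge(1-\mu_1)h .
\]
Let $\bV$ consist of $P_1,\dots,P_r$ and the \emph{core} $C$, which is the union of all $C_i$ and all $F_a$. The weights are $q$ and $\alpha_0$, both at most $\alpha$ for large $r$.

\emph{Step 2: $\bV$ is natural.} The fraction of a node's edges leaving its community is $\mu_0$ in the core and $\mu_1$ elsewhere. If $U$ is a fraction $\xi$ of $P_i$, then (\ref{eqTemp}) gives $e(U,P_i\setminus U)/2m\ge(1-\mu_1-\delta)q\xi(1-\xi)$, which implies (\ref{eqExp}).

Now let $U$ be a fraction $\xi\le\frac12$ of $C$. Let $y_i$ be the fraction of $C_i$ in $U$, and $y_0$ the fraction of $F_1\cup\dots\cup F_N$ in $U$. The mean of $y_0,\dots,y_r$ is $\xi$, so $\sum_{i\ne j}y_iy_j\le r(r+1)\xi^2$. Hence (\ref{eqTemp}) gives $e(U,U)/2m\le\alpha_0(\sigma\xi+\rho\xi^2+\delta\xi)$. Since $e(U,C)/2m=(\sigma+\rho)\alpha_0\xi$, we get
\[
e(U,C\setminus U)/2m\ge(\rho-2\delta)\alpha_0\xi(1-\xi),
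\]
which implies (\ref{eqExp}). Each $P_i$ is joined to the core, so the graph is connected.

\emph{Step 3: the maximizer.} Let $\bU^*$ consist of the $r$ sets $C_i\cup P_i$ and the $N$ sets $F_a$. We show that it has a strictly higher score than every other partition of the blocks. Put
\[
\beta=\frac{\rho p}r-\gamma p^2,\qquad\beta'=\frac{\mu_0p}r-\gamma pq,\qquad\omega=\mu_0p-\gamma pq .
\]
Thus $\Delta(C_i,C_j)=\beta$, $\Delta(F_a,C_i)=\beta/N$, $\Delta(F_a,P_i)=\beta'/N$ and $\Delta(C_i,P_i)=\omega$. All other off-diagonal entries are negative. We have $r\beta'/p=\mu_0-\gamma(1-\alpha_0)<0$. As $r\to\infty$, we have $r\beta/p\to\rho-\gamma\alpha_0$ and $\omega/p\to\mu_0$. Because $\rho+\mu_0<\gamma$ and $\rho-\gamma\alpha_0<2\mu_0$, for large $r$
\begin{equation}\label{eqSigns}
\beta'<0,\qquad\beta-\gamma pq<\beta+\beta'<0,\qquad(r+1)\beta_+<2\omega .
\end{equation}

Take any partition of the blocks. If $C_i$ and $P_i$ are in the same part, fuse them into one \emph{unit}. Every other block is a unit by itself. Let $z$ be the number of indices $i$ for which $C_i$ and $P_i$ are separated. The \emph{interaction} of two units is the sum of the entries $\Delta_{ab}$ with $a$ in the first and $b$ in the second. The score of the partition minus that of $\bU^*$ equals $-2z\omega$ plus the sum of the interactions over ordered pairs of distinct units in the same part.

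By (\ref{eqSigns}), a fused unit has negative interaction with every other unit, and so has an unfused $P_i$ with every other unit in its part. Two blocks $F_a$ also interact negatively. The remaining pairs consist of an unfused $C_i$ and either another unfused $C_j$ or a block $F_a$. The difference of scores is therefore at most
\[
\bigl(z(z-1)+2z\bigr)\beta_+-2z\omega\le z\bigl((r+1)\beta_+-2\omega\bigr).
\]
This is negative for $z\ge1$. For $z=0$ all interactions are negative, so the difference is negative unless the partition is $\bU^*$.

By Lemma \ref{lemTemplate}, $\bU^*$ is the unique maximizer. It has $r+N=J$ clusters, and no lower bound on $r$ depended on $N$. Finally $Q_0(\bU^*)\le p+q\le1/r$ and $Q_0(\bV)\ge\alpha^2/4$, so (\ref{eqJac}) gives the bound on $S$.
\end{proof}

\subsection{Third Example: Cliques}

The first two examples require $h<1$. The last one shows that the bound of Theorem \ref{thmSplit} can be sharp even when every community is a complete graph.

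\begin{theorem}\label{thmThird}
Let $\gamma=1$. Consider graphs with a clustering $\bV$ into cliques, each of which has weight at most $\frac12$ and satisfies (\ref{eqMix}).
\begin{enumerate}
\item If $\mu\le\frac16$, no maximizer splits a clique of $\bV$.
\item If $\mu>\frac16$, then for all large $N$ there is a connected graph of this kind whose unique maximizer $\bU^*$ puts the nodes of an $N$-clique of $\bV$ into $N$ different clusters, and $S(\bV,\bU^*)=O(1/N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A clique satisfies (\ref{eqExp}) with some $h>1$. For $\mu\le\frac16$ this gives $\theta>\frac56\ge\frac12+2\mu$, so the first claim follows from Theorem \ref{thmSplit}.

For the second, fix $\mu_0\in(\frac16,\mu)$. Take a clique of $N$ \emph{hubs}. Give each hub $t$ private copies of $K_6$, called \emph{petals}, and join it to all their nodes. Put $a=6t$. A hub has degree $d=N-1+a$, a petal node has degree $6$, and $2m=N(d+6a)$. Choose $t$ so that $a/d\to\mu_0$ as $N\to\infty$. Let $\bV$ consist of the hub clique and the petals. The weight of the hub clique tends to $1/(1+6\mu_0)<\frac12$, so the hypotheses hold for large $N$. Let each cluster of $\bU^*$ consist of one hub and its petals.

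Let $\bU$ be a maximizer. For large $N$ it splits no petal, by Theorem \ref{thmSplit}. For a hub $v$, let $s_v$ be the number of hubs in its cluster, and let $y_v$ be the fraction of its petals in its cluster. Then
\begin{align*}
2m\bigl(Q_f(\bU)-Q_f(\bU^*)\bigr)&=\sum_v\bigl[s_v-1-2a(1-y_v)\bigr],\\
(2m)^2Q_0(\bU)&\ge\sum_v\bigl[(d+6ay_v)^2+(s_v-1)\,d\,(d+12ay_v)\bigr].
\end{align*}
The second line follows by expanding the square of $\sum_v(d+6ay_v)$, summed over the hubs of one cluster. Also $(2m)^2Q_0(\bU^*)=N(d+6a)^2$ and $(d+6a)^2-(d+6ay)^2\le12a(1-y)(d+6a)$. Hence
\[
2m\bigl(Q_N(\bU)-Q_N(\bU^*)\bigr)\le\sum_v\Bigl[(s_v-1)\Bigl(1-\frac{d(d+12ay_v)}{N(d+6a)}\Bigr)-2a(1-y_v)\Bigl(1-\frac6N\Bigr)\Bigr].
\]
Each summand is affine in $y_v$. At $y_v=1$ it is at most zero, because $d\ge N$, and it is zero only if $s_v=1$. At $y_v=0$ it is at most
\[
d\left[\Bigl(1-\mu_0-\frac1{1+6\mu_0}\Bigr)_+-2\mu_0+o(1)\right].
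\]
This is negative for large $N$, because $(1-3\mu_0)(1+6\mu_0)<1$ when $\mu_0>\frac16$. Therefore $y_v=s_v=1$ for all $v$, that is, $\bU=\bU^*$. Finally, $O(N^2)$ node pairs share a cluster in $\bV$, while $\Theta(N^3)$ pairs do so in $\bU^*$.
\end{proof}

\section{Discussion and Related Work}\label{sec5}

The closest earlier result, apart from \cite{KP}, is \cite[Theorem 1.4]{LMS}. For $\gamma=1$, it says that a connected component is split by every maximizer if its weight exceeds its expansion-by-products, and by none if its weight is smaller. The second half of that statement is the case $\mu=0$, $\gamma=1$ of Theorem \ref{thmSplit}, and both of our thresholds reduce to theirs at $\mu=0$. The first inequality of Theorem \ref{thmRate} is a variant of \cite[Proposition 1.2]{LMS}. The new content here is the exact dependence on the edges between communities, and the fact that the unique maximizer can be arbitrarily bad as soon as the threshold is crossed.

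The mechanism also differs from that of \cite{KP}. There, long communities can be cut almost for free, and the term $Q_0$ rewards the cuts. The same mechanism gives high modularity to tori and to treelike graphs of small degree \cite{MSV,MS}; see the survey \cite{MS2}. In the range $\gamma/K<\theta<\gamma/K+\mu$ of Theorem \ref{thmFirst}, however, (\ref{eqComp}) with $\chi=0$ shows that every proper refinement of $\bV$ has lower modularity than $\bV$. The maximizer wins by splitting and merging at the same time.

The resolution limit \cite{FB} causes small communities to be merged, and Theorem \ref{thmSplit} does not exclude this. Lancichinetti and Fortunato \cite{LF} showed that raising $\gamma$ to prevent merging can split large communities. Our thresholds quantify this trade-off in the worst case. In particular, by Theorem \ref{thmEqual}, communities of equal weight are recovered exactly whenever $K\mu<\gamma<K(\theta-\mu)$.

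For random models there are positive results on the planted clustering: see \cite{BC,BG} for stochastic block models and \cite{KPPT} for the ABCD model with little noise. The last paper also uses expansion to reunite a split community. The results of Section \ref{sec3} allow the edges between communities to be placed adversarially. Judging a clustering by internal expansion and outgoing edges goes back to \cite{KVV}. Proving that a set is uncut by exhibiting an improving move is the method of persistency criteria for multicut \cite{LAS}, and the proof of Theorem \ref{thmSplit} uses a randomized move of this kind.

Some cases remain open. We have not determined the thresholds for $\gamma<1$ or $\alpha>\frac12$. The degree in Theorem \ref{thmSecond} depends on $J$, and we do not know whether it must. For cliques, Theorem \ref{thmThird} locates the onset of splitting, but not the value of $\mu$ at which a maximizer can first have more clusters than there are cliques.

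\end{document}
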